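# Tie-breaking rules without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Goyal (2023) show that giving every tie to the weaker of two players maximizes effort in ratio-form and difference-form contests with concave payoffs. We ask how much of this conclusion survives when concavity is dropped and players may randomize, keeping the assumption that closer contests are more likely to be tied. In ratio-form contests with linear costs, the rule always yields at least one eighth of the optimal expected effort. No guarantee above one half is possible, however slightly the curvature bound behind concavity is relaxed, and the guarantee tends to exactly one half as the relaxation vanishes. In difference-form contests with quadratic costs and unequal values, the rule guarantees no constant fraction of the optimum. For a fixed ratio of values, its normalized effort is at least a constant times the 4/3 power of the optimum, and this exponent is best possible. In Blavatskyy's concave contests with a common impact function and linear costs, the guarantee is exactly one half.

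## 1 Introduction

A designer who must name a winner has to decide in advance what happens after a tie. Goel and Goyal (2023) offer a simple recommendation: give the tie to the player who values the prize less. To follow it, the designer needs to know who is weaker and almost nothing about how effort translates into success. Their proof, however, uses curvature assumptions that make payoffs concave and equilibrium pure. These assumptions already fail for Tullock contests with an exponent above one, and a designer who does not know the technology cannot check them.

We study the same ratio-form and difference-form contests without the curvature assumptions. We keep the costs and require only that success probabilities are continuous and monotone, that zero effort loses to positive effort in the ratio form, and that ties become more likely as efforts get closer. Equilibria may now be mixed, but expected effort is still uniquely determined. We compare the effort obtained by favoring the weaker player with the effort under the best tie-breaking rule.

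The paper has two main findings. The first concerns ratio-form contests, where no tie-breaking rule yields more than 8 times the effort obtained by favoring the weaker player (Theorem 1). The concavity assumption of Goel and Goyal says that a certain elasticity is less than 1 in absolute value. If this bound is replaced by any $r>1$, the worst-case factor jumps from 1 to at least 2, and it converges to exactly 2 as $r$ decreases to 1 (Theorem 2). Their constant therefore cannot be improved, even for a designer who would accept a small loss. We do not determine the worst-case factor over all ratio-form contests, which lies between 2 and 8.

The second finding concerns difference-form contests. For any unequal values, there are smooth contests in which settling ties by a fair coin yields arbitrarily many times the effort obtained by favoring the weaker player. What survives is a power law. With effort measured in units of the square root of the larger value, favoring the weaker player yields at least a constant times the 4/3 power of the optimum, where the constant depends only on the ratio of values (Theorem 3). The exponent cannot be lowered (Theorem 4). We also find the exact guarantee in concave contests with a common impact function and linear costs, a class that Goel and Goyal propose for further study (Theorem 5).

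Contest success functions with draws were developed by Blavatskyy (2010), Jia (2012), and Vesperoni and Yildizparlak (2019). Work on ties in mixed equilibrium has concentrated on all-pay auctions. Cohen and Sela (2007) and Gelder, Kovenock, and Roberson (2022) vary the prize awarded for a tie, and Szech (2015) combines bid caps with tie-breaking that favors the weaker bidder. Drugov and Ryvkin (2017) and Fu and Wu (2020) show, in pure strategies, that a level playing field need not be optimal. Our question is how large the loss from a fixed rule can be across a whole class of technologies. We know of no earlier bound of this kind for tie-breaking without concavity.

Our methods relate to the study of mixed equilibria in contests. Explicit results are available for Tullock contests and contests with little noise (Alcalde and Dahm, 2010; Ewerhart, 2015, 2017), and for piecewise linear difference-form contests (Che and Gale, 2000). Two-player contests are strategically zero-sum in the sense of Moulin and Vial (1978). Kuang and Lu (2026) combine this fact with a balance between the players' expected costs to show that expected effort is unique in a class of ratio-form games. Our Lemma 1 follows the same reasoning. Bounding an opponent's effort distribution through a family of deviations is familiar from the analysis of auctions (Syrgkanis and Tardos, 2013). We use deviations from the lowest equilibrium effort to estimate expected effort without solving for equilibrium.

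Section 2 sets up the model. Sections 3 and 4 treat the ratio form and the difference form. Section 5 turns to concave contests and random rules, and Section 6 lists open questions. The appendix contains the proofs.

## 2 Model

Two risk-neutral players value a prize at $V_1\ge V_2>0$, and we write $\beta=V_1/V_2$. They simultaneously choose efforts $x_1,x_2\ge0$. Player $i$ wins outright with probability $p_i$, and a tie occurs with probability $p_0=1-p_1-p_2$. Under the *tie-breaking rule* $q\in[0,1]$, player 1 receives a tied prize with probability $q$. Thus $q=0$ favors the weaker player. As in Goel and Goyal (2023), there are two main environments.

- In a *ratio-form contest*, $\theta=x_1/x_2\in[0,\infty]$ with $0/0=1$. The probabilities are $p_1=p(\theta)$ and $p_2=p(1/\theta)$, and the cost is $c(x)=x$.
- In a *difference-form contest*, $\theta=x_1-x_2$. The probabilities are $p_1=p(\theta)$ and $p_2=p(-\theta)$, and the cost is $c(x)=x^2/2$.

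With $z_q=p+qp_0$, the payoffs are
$$\Pi_1=V_1z_q(\theta)-c(x_1),\qquad \Pi_2=V_2(1-z_q(\theta))-c(x_2).$$
We maintain two assumptions in both environments.

**Assumption 1.** The function $p$ is continuous and nondecreasing. In the ratio form, $p(0)=0$ and $p(\infty)=1$.

**Assumption 2.** The probability of a tie $p_0(\theta)$ is nonincreasing for $\theta\ge1$ in the ratio form, and for $\theta\ge0$ in the difference form.

We have $z_q=(1-q)z_0+qz_1$, where $z_1(\theta)$ equals $1-p(1/\theta)$ in the ratio form and $1-p(-\theta)$ in the difference form. Every $z_q$ is therefore nondecreasing. Equilibrium means Nash equilibrium in mixed strategies.

**Lemma 1.** *For every $q$, an equilibrium exists. There is a number $u(q)$ such that player $i$'s expected effort is $V_iu(q)$ in every equilibrium. In the ratio form, at most one player chooses zero effort with positive probability, so $u(q)>0$.*

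The designer's objective is expected total effort,
$$R(q)=(V_1+V_2)u(q).$$

## 3 Ratio-form contest success functions

Measure each player's effort as a fraction of their value, $y_i=x_i/V_i$, and let $F_q(\theta)=z_q(\beta\theta)$. After division by the values, the payoffs are
$$F_q(y_1/y_2)-y_1\qquad\text{and}\qquad 1-F_q(y_1/y_2)-y_2.$$
Both normalized efforts have mean $u(q)$. This mean can be estimated directly from the success function through the index
$$S(q)=\sup_{0<s\le t<\infty}\frac{F_q(t)-F_q(s)}{t+1/s}.$$

**Lemma 2.** *In every ratio-form contest, $S(q)/2\le u(q)\le4S(q)$.*

The index compares the winning probability at stake between two effort ratios with the cost of reaching those ratios. Assumption 2 implies that it is largest at $q=0$, which gives our first guarantee.

**Theorem 1.** *In every ratio-form contest satisfying Assumptions 1 and 2, $R(q)\le8R(0)$ for all $q\in[0,1]$.*

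We next ask whether the guarantee improves when payoffs are close to concave. Say that a contest has *curvature at most $r$* if $p$ is twice differentiable on $(0,\infty)$ and, for all $q\in[0,1]$ and $\theta\in(0,\infty)$,
$$z_q'(\theta)>0\qquad\text{and}\qquad\left|1+\frac{\theta z_q''(\theta)}{z_q'(\theta)}\right|\le r.$$
A Tullock contest with exponent $r$ has curvature at most $r$. Goel and Goyal assume $z_q''<0$ and $2z_q'+\theta z_q''>0$, which is the strict version of this condition with $r=1$.

Let $\Lambda(r)$ be the supremum of $R(q)/R(0)$ over all rules $q$, all values $V_1\ge V_2$, and all ratio-form contests that satisfy Assumptions 1 and 2 and have curvature at most $r$.

**Theorem 2.** *The worst-case factor $\Lambda$ has the following properties.*

- *If $0<r\le1$, then $\Lambda(r)=1$.*
- *If $r>1$, then $2\le\Lambda(r)\le8$.*
- *As $r$ decreases to $1$, $\Lambda(r)$ converges to $2$.*

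The first part is the result of Goel and Goyal, with weak inequalities in place of strict ones. The other two parts rest on a finer estimate of effort and on an example. Define
$$h_q(\theta)=\theta F_q'(\theta),\qquad M(\theta)=\max\{\theta,1/\theta\},\qquad \sigma(q)=\sup_{\theta>0}\frac{h_q(\theta)}{M(\theta)}.$$

**Lemma 3.** *For every $\varepsilon>0$ there is $r>1$ such that, in every contest with curvature at most $r$ and for every $q$,*
$$(1-\varepsilon)\sigma(q)\le u(q)\le(2+\varepsilon)\sigma(q).$$

Like $S$, the index $\sigma$ is largest at $q=0$, so the limiting factor is at most 2.

The matching example is a lottery over two standard technologies. One is a Tullock contest with a random multiplicative handicap, and the other is the contest with draws of Jia (2012).

**Lemma 4.** *For $\rho\in(1,2]$ and $K>1$, let $\beta=K^2$, $T(\theta)=\theta^\rho/(1+\theta^\rho)$, $N=4K+4\rho^2$, and*
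$$p(\theta)=\frac KN\sum_{j\in\{-3,-1,1,3\}}T(K^j\theta)+\frac{4\rho^2}{N}\,\frac{\theta}{\theta+K^2}.$$
*This contest satisfies Assumptions 1 and 2 and has curvature at most $\rho$. Moreover,*
$$\liminf_{\rho\downarrow1}\ \liminf_{K\to\infty}\ \frac{R(1)}{R(0)}\ge2.$$

The intuition is as follows. When ties go to the stronger player, small changes in effort barely affect the outcome, but a very large effort can pay. Each player keeps up a baseline effort to deter such an attack. Each must also attack occasionally, since otherwise the opponent would have no reason to keep up the baseline. In the limit, attacks contribute as much expected effort as baselines do. When ties go to the weaker player, the tie itself rewards the baseline effort. The equilibrium becomes pure, the attacks disappear, and half of the effort is lost. The example uses very unequal values, and its efforts are small relative to those values.

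## 4 Difference-form contest success functions

Goel and Goyal prove that $q=0$ is optimal in difference-form contests when $z_q'>0$ and $|z_q''|\le1/V_1$. We now remove these requirements. Because costs are quadratic, the natural unit of effort is $\sqrt{V_1}$, and we write
$$\widehat R(q)=R(q)/\sqrt{V_1}.$$

**Theorem 3.** *For every $\beta>1$ there is $c_\beta>0$ such that, in every difference-form contest satisfying Assumptions 1 and 2 with $V_1/V_2=\beta$,*
$$\widehat R(0)\ge c_\beta\,\widehat R(q)^{4/3}\qquad\text{for all }q\in[0,1].$$

To see where the exponent comes from, take $V_1=1$ and suppose that $u(0)$ is small. Under $q=0$, the weaker player never exerts effort of larger order than $u(0)^{1/2}$, so her expected cost is at most of order $u(0)^{3/2}$. Her strategy nevertheless deters large efforts by the stronger player, and it continues to do so under every other rule. Because she has this inexpensive strategy available, $u(q)^2$ is also at most of order $u(0)^{3/2}$.

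The next result shows that the resulting order of magnitude is exact.

**Theorem 4.** *Fix $V_1>V_2$. There are difference-form contests, indexed by small $\delta>0$, that satisfy Assumptions 1 and 2, have $p$ infinitely differentiable and $z_q'>0$ for all $q$, and satisfy*
$$\widehat R(0)\sim\frac{1+\beta}{2}\,\delta^2\qquad\text{and}\qquad \widehat R(q)\sim\frac{1+\beta}{4}\,\delta^{3/2}$$
*as $\delta\to0$, uniformly for $q\in[1/2,1]$. In particular, $R(1/2)/R(0)\to\infty$, and the exponent $4/3$ in Theorem 3 cannot be replaced by a smaller one.*

In the construction, the winning probability rises steeply at two margins of victory. When $q\ge1/2$, only the nearer margin tempts the stronger player, and the weaker player defends with a small, certain effort. When $q=0$, the farther margin becomes tempting as well. The weaker player now defends with a larger effort that she exerts only rarely. This defense protects both margins. Its quadratic cost is of the same order as before, but its mean is much smaller.

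Efforts in these contests tend to zero. By Theorem 3, this is unavoidable in any family with fixed values along which $R(q)/R(0)$ tends to infinity.

## 5 Discussion

We close the analysis with the two further settings considered by Goel and Goyal.

### 5.1 Concave contests

Suppose that $c(x)=x$ and, as in Blavatskyy (2010),
$$p_i=\frac{f(x_i)}{f(x_1)+f(x_2)+1},$$
where the common impact function $f:\mathbb R_+\to\mathbb R_+$ is twice differentiable, strictly increasing, and concave. For each $q$ this game has a unique pure-strategy equilibrium (Goel and Goyal, 2023, Section 5.1, applying Theorem 1 of Fu and Wu, 2020). Let $x_i(q)$ denote its efforts and $R(q)$ their sum.

Goel and Goyal solve the interior linear case and the square-root case with equal values. Favoring the weaker player is optimal in both. This is not true in general, and we can identify the exact worst case.

**Theorem 5.** *In every such contest, $\max\{x_1(q),x_2(q)\}\le x_1(0)$, and hence $R(q)\le2R(0)$, for all $q$. For every $V_1\ge V_2$, there are impact functions for which $R(1/2)/R(0)$ is arbitrarily close to $2$.*

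Favoring the weaker player therefore always maximizes the higher of the two efforts. It can lose half of total effort when ties are so frequent that the favored player stops competing.

### 5.2 Random tie-breaking rules

A *random rule* draws $Q\in[0,1]$ and announces it before efforts are chosen. It is *unbiased* if $\mathbb EQ=1/2$. Since $\mathbb ER(Q)\le\sup_qR(q)$, the guarantees in Theorems 1, 3, and 5 also hold against random rules. Our results further bear on the choice between tossing a fair coin before the contest, which yields $(R(0)+R(1))/2$, and tossing it after a tie, which yields $R(1/2)$.

**Corollary 1.** *In a ratio-form contest, tossing the coin beforehand yields at least one eighth of the expected effort of any unbiased random rule. In the difference-form contests of Theorem 4, the ratio of the effort from tossing beforehand to the effort from tossing afterwards tends to $1/2$.*

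For the first claim, $S$ is a supremum of affine functions of $q$ and is therefore convex. Lemma 2 then gives
$$\mathbb Eu(Q)\le4\,\mathbb ES(Q)\le2\big(S(0)+S(1)\big)\le4\big(u(0)+u(1)\big).$$
The second claim follows from the rates in Theorem 4.

## 6 Conclusion

Without concavity, the case for giving ties to the weaker player depends on the form of the contest. With ratio-form success functions and linear costs, the rule keeps a constant fraction of optimal effort, although it can lose half arbitrarily close to the boundary of concavity. With difference-form success functions, quadratic costs, and unequal values, it can lose almost everything, and the worst case follows a 4/3 power law.

Two questions remain open. One is the exact worst-case factor over all ratio-form contests, which we have placed between 2 and 8. The other is the correct exponent for difference-form contests with equal values, where the proofs of Theorems 3 and 4 do not apply.

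## Appendix A. Proofs for Section 2 (Model)

Throughout the appendix, $t^+=\max\{t,0\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Random efforts of different players are independent.

**Proof of Lemma 1.** An effort that costs more than $V_i$ is strictly dominated by zero, so we may restrict efforts to compact intervals. In the difference form, payoffs are continuous and an equilibrium exists (Glicksberg, 1952).

In the ratio form, payoffs are continuous except at $(0,0)$. Simon and Zame (1990) prove the following. If strategy sets are compact metric spaces and the payoff correspondence is bounded and upper hemicontinuous with nonempty, compact, convex values, then some measurable selection from it admits a mixed equilibrium. Apply this result with player 1's winning probability at $(0,0)$ allowed to be any number in $[0,1]$.

Whatever number is used at $(0,0)$, the players cannot both have an atom at zero in equilibrium. One of them wins with probability at most $1/2$ there and would gain by moving the atom to a small positive effort. Replacing the selected number by $z_q(1)$ therefore changes neither the equilibrium payoffs nor the payoff from any positive effort. The payoff from zero is at most the limit of the payoffs from small positive efforts. Hence the profile is an equilibrium of our game.

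Now take any equilibrium $(X_1,X_2)$ and let $u_i=\mathbb EX_i/V_i$. In the ratio form, the deviations to $\lambda X_1$ and to $X_2/\lambda$ give
$$(1-1/\lambda)u_2\le\mathbb E\big[z_q(\lambda X_1/X_2)-z_q(X_1/X_2)\big]\le(\lambda-1)u_1.$$
Dividing by $\lambda-1$ and letting $\lambda\to1$ from both sides gives $u_1=u_2$.

In the difference form, a negative effort $x$ with cost $x^2/2$ would be dominated by zero. The equilibrium inequalities thus hold for all real deviations, a fact we use again in Appendix C. The deviations to $X_1+t$ and to $X_2-t$ give
$$tu_2-\frac{t^2}{2V_2}\le\mathbb E\big[z_q(X_1-X_2+t)-z_q(X_1-X_2)\big]\le tu_1+\frac{t^2}{2V_1}.$$
Dividing by $t$ and letting $t\to0$ from both sides again gives $u_1=u_2$.

Finally, best responses are the same as in the zero-sum game with payoff $z_q(\theta)-c(x_1)/V_1+c(x_2)/V_2$. Player 1's strategy from one equilibrium and player 2's strategy from another therefore form an equilibrium. The equality $u_1=u_2$ for such pairs shows that the common number is the same in all equilibria. ∎

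## Appendix B. Proofs for Section 3 (Ratio-form contest success functions)

Fix $q$ and drop it from the notation where possible. Let $(Y_1,Y_2)$ be the normalized efforts in an equilibrium, and let $a_i$ be the smallest point of the support of $Y_i$. Define $\tau=a_1/a_2\in[0,\infty]$. If $a_1=a_2=0$, set $\tau=\infty$ when $Y_2$ has an atom at zero, and $\tau=0$ otherwise. We use two properties of $\tau$.

- If $\tau<\infty$, then $Y_2>0$ almost surely and $a_1=\tau a_2$. Player 1's expected payoff is then continuous on $[0,\infty)$, so $a_1$ is a best response.
- If $\tau>0$, then $Y_1>0$ almost surely (using Lemma 1 when $a_1=0$) and $a_2=a_1/\tau$. In the same way, $a_2$ is a best response.

Exchanging the players replaces $F(\theta)$ by $1-F(1/\theta)$ and $\tau$ by $1/\tau$, and it exchanges these two properties.

**Proof of Lemma 2.** We first show that
$$F(t)-F(\tau)\le2ut\qquad\text{for all }t\in(0,\infty).\tag{1}$$
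We may assume that $\Delta=F(t)-F(\tau)>0$, so that $t>\tau$. For positive $w\ge a_2$, let player 1 raise his effort from $a_1$ to $tw$. This never lowers his winning probability. On the event $Y_2\le w$, it raises that probability from at most $F(\tau)$ to at least $F(t)$. Since $a_1$ is a best response,
$$\Delta\Pr(Y_2\le w)\le tw.$$
This also holds for $w<a_2$. Therefore $u\ge\int_0^\infty(1-tw/\Delta)^+\,dw=\Delta/(2t)$, which is (1). Exchanging the players gives $F(\tau)-F(s)\le2u/s$. Adding the two inequalities gives $S\le2u$.

For the other bound, neither player gains by deviating to a constant $y>0$. Adding these two conditions,
$$2u\le2y+\mathbb E\big[F(Y_1/y)-F(y/Y_2)\big]\le2y+S\,\frac{\mathbb EY_1+\mathbb EY_2}{y}.$$
The second step uses $F(t)-F(s)\le S(t+1/s)$, which is trivially true when $t\le s$. Taking $y=u/2$ gives $u\le4S$. ∎

**Proof of Theorem 1.** By Lemma 2, it suffices to show that $S(q)\le S(0)$. Since $S$ is convex, we need only consider $q=1$. Fix $0<s\le t<\infty$.

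If $\beta^2st\ge1$, then $\beta t\ge M(\beta s)$. Assumption 2 and the symmetry $p_0(\theta)=p_0(1/\theta)$ give $p_0(\beta t)\le p_0(\beta s)$. Hence
$$F_1(t)-F_1(s)\le F_0(t)-F_0(s)\le S(0)(t+1/s).$$

If $\beta^2st<1$, use $F_1(\theta)=1-F_0(1/(\beta^2\theta))$ to write
$$F_1(t)-F_1(s)=F_0\Big(\frac1{\beta^2s}\Big)-F_0\Big(\frac1{\beta^2t}\Big)\le S(0)\Big(\frac1{\beta^2s}+\beta^2t\Big).$$
This is at most $S(0)(t+1/s)$, because
$$t+\frac1s-\frac1{\beta^2s}-\beta^2t=(\beta^2-1)\Big(\frac1{\beta^2s}-t\Big)\ge0.\qquad∎$$

**Consequences of bounded curvature.** Suppose the contest has curvature at most $r$. The elasticity of $h$ then lies in $[-r,r]$, so
$$h(\lambda\theta)\ge\kappa(\lambda)h(\theta),\qquad\text{where }\kappa(\lambda)=M(\lambda)^{-r}.\tag{2}$$
Since $\int_0^\infty h(\theta)\,d\theta/\theta=1$, inequality (2) implies $h\le r/2$. We may therefore differentiate expected payoffs at positive efforts. Set $h(0)=h(\infty)=0$. The first-order conditions are
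$$\mathbb Eh(y_1/Y_2)=y_1,\qquad\mathbb Eh(Y_1/y_2)=y_2\tag{3}$$
at all positive support points $y_1$ and $y_2$. In particular, $\mathbb E[h(Y_1/Y_2)\mid Y_i]=Y_i$ almost surely.

Given a cutoff $L$, call an effort *low* if it is at most $L$, and *high* otherwise. Let $m_i=\mathbb E[Y_i;Y_i\le L]$. Split $u=\mathbb Eh(Y_1/Y_2)$ into four parts $I_{ll},I_{lh},I_{hl},I_{hh}$, where the first index records whether $Y_1$ is low or high and the second does the same for $Y_2$. By (3), $m_1=I_{ll}+I_{lh}$ and $m_2=I_{ll}+I_{hl}$. Thus
$$u=m_1+m_2-I_{ll}+I_{hh},\qquad u-m_1=I_{hl}+I_{hh}.\tag{4}$$
Relations (2)–(4) remain valid if $h$, $Y_1$, and $Y_2$ are multiplied by a common positive constant.

We also have $F(t)-F(s)\le\sigma\int_s^t\max\{1,\theta^{-2}\}\,d\theta\le\sigma(t+1/s)$ for $s\le t$. So $S\le\sigma$, and Lemma 2 gives
$$u\le4\sigma.\tag{5}$$

The following estimate is used for both Lemma 3 and Lemma 4. For $r>1$, let
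$$\psi(r)=r\left(2r(r-1)+\Big(\frac2{r-1}\Big)^{r-1}\right),$$
and note that $\psi(r)\to1$ as $r\downarrow1$.

**Lemma 5.** *Suppose the curvature is at most $r$, where $r>1$, and let $\theta\in(0,\infty)$.*

- *If $\theta\ge\tau$, then $\mathbb E\min\{Y_2,2s\}\ge s$ for $s=h(\theta)/(\theta\psi(r))$.*
- *If $\theta\le\tau$, then $\mathbb E\min\{Y_1,2s\}\ge s$ for $s=\theta h(\theta)/\psi(r)$.*

*In particular, $\sigma\le\psi(r)u$.*

*Proof.* By exchanging the players, it suffices to treat $\theta\ge\tau$. Let $B(y)=\mathbb Eh(y/Y_2)$. For $y>a_1$, the optimality of $a_1$ and (2) give
$$y-a_1\ge\int_{a_1}^yB(w)\frac{dw}w\ge B(y)\,\frac{1-(a_1/y)^r}{r}\ge B(y)\,\frac{1-a_1/y}{r}.$$
Hence $B(y)\le ry$. For $w>a_2$ we have $\theta w>a_1$, and (2) gives $h(\theta)\,\mathbb E\kappa(w/Y_2)\le B(\theta w)\le r\theta w$. Writing $\alpha=r\theta/h(\theta)$, we obtain
$$\mathbb E\kappa(w/Y_2)\le\alpha w.\tag{6}$$
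If $a_2>0$, this extends to $w=a_2$ by continuity. It then extends to $w<a_2$, where the left side equals $(w/a_2)^r\,\mathbb E\kappa(a_2/Y_2)$. So (6) holds for all $w>0$.

Integrate (6) against $dw/w$ over $(0,w_0)$. Since $\int_0^y\kappa(w/y)\,dw/w=1/r$, we get
$$\Pr(Y_2\le w_0)\le r\alpha w_0.$$
For $y>w_0$,
$$(2-y/s)^+\le\frac sy\,\mathbf 1\{y<2s\}\le2^{r-1}\Big(\frac sy\Big)^r=2^{r-1}\Big(\frac s{w_0}\Big)^r\kappa(w_0/y).$$
Choose $w_0=(r-1)s$ and combine the last two displays with (6):
$$\mathbb E(2-Y_2/s)^+\le2r\alpha w_0+2^{r-1}\Big(\frac s{w_0}\Big)^r\alpha w_0=\frac{\alpha s\,\psi(r)}r=1.$$
The left side equals $2-\mathbb E\min\{Y_2,2s\}/s$, which proves the claim.

In either case $s\le u$, so $h(\theta)\le\psi(r)\,u\,M(\theta)$ for all $\theta$. ∎

**Proof of Lemma 3.** The lower bound follows from Lemma 5. Suppose the upper bound fails for some $\varepsilon>0$. Then there is a sequence of contests and rules, with curvature bounds $r\downarrow1$, along which $u>(2+\varepsilon)\sigma$.

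Divide $h$, $Y_1$, and $Y_2$ by $\sigma$, so that $h\le M$ and, by (5), $2+\varepsilon<u\le4$. Use the cutoff $L=(r-1)^{-1/2}$, which tends to infinity. Passing to a subsequence, assume that $L\ge4$, that $u\to\bar u>2$, and that $m_1$ and $m_2$ converge. Let $b_i$ be the largest support point of $Y_i$ in $[0,L]$. It exists because $u\le L$, and it satisfies $b_i\ge m_i$.

We have
$$I_{hh}\le\mathbb E\big[Y_1/Y_2+Y_2/Y_1;\ Y_1>L,\ Y_2>L\big]\le2u/L\to0.$$
By (4), one of $m_1,m_2$ has a limit of at least $\bar u/2>1$. The argument below treats the players symmetrically, so suppose that $\lim m_2>1$.

For $0<y_2\le b_2$, define
$$D(y_1,y_2)=h(y_1/y_2)-(y_2/b_2)^r\,h(y_1/b_2),$$
and set $D(y_1,0)=0$. By (2), the function $w\mapsto w^{-r}h(y_1/w)$ is nonincreasing. Hence $D\ge0$ and, for every $w\in[y_2,b_2]$,
$$h(y_1/y_2)\le D(y_1,y_2)+(y_2/w)^r\,h(y_1/w).$$
When $y_1\ge y_2$, take $w=\min\{y_1,b_2\}$ and use $h\le M$ to get
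$$h(y_1/y_2)\le D(y_1,y_2)+\frac{y_1y_2}{\min\{y_1,b_2\}^2}.\tag{7}$$
This also holds when $y_1>y_2=0$. By (3) and the inequality $t-t^r\le r-1$ on $[0,1]$,
$$\mathbb E\big[D(Y_1,Y_2);Y_2\le L\big]=\mathbb E\big[Y_2-b_2(Y_2/b_2)^r;Y_2\le L\big]\le(r-1)L\to0.\tag{8}$$

Apply (7) on the event $Y_1>L\ge Y_2$. With (4) and (8), this gives
$$u-m_1\le\frac{(u-m_1)m_2}{b_2^2}+o(1)\le\frac{u-m_1}{m_2}+o(1).$$
Since $\lim m_2>1$, it follows that $m_1\to\bar u$. In particular $\lim m_1>1$, so we may repeat the argument with the players exchanged and obtain $m_2\to\bar u$. By (4), $I_{ll}\to\bar u$.

Now let $m=\min\{m_1,m_2\}$. The last term of (7) is at most $1+y_1y_2/m^2$. Use (7) and (8) on the event $Y_2\le Y_1\le L$, and their counterparts with the players exchanged on the event $Y_1<Y_2\le L$. This gives
$$I_{ll}\le1+\frac{m_1m_2}{m^2}+o(1)\to2.$$
Thus $\bar u\le2$, a contradiction. ∎

**Proof of Lemma 4.** Assumption 1 is clear. Since $T(\theta)+T(1/\theta)=1$,
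$$p_0(\theta)=\frac{4\rho^2}{N}\cdot\frac{K^4-1}{K^4+1+K^2(\theta+1/\theta)},$$
so Assumption 2 holds. Let $\ell(\theta)=\rho\theta^\rho/(1+\theta^\rho)^2$ and $\ell_1(\theta)=\theta/(1+\theta)^2$. Direct differentiation gives
$$Nh_q(\theta)=e(\theta)+4\rho^2\big[(1-q)\ell_1(\theta)+q\,\ell_1(K^4\theta)\big],\qquad e(\theta)=K\sum_{j\in\{-1,1,3,5\}}\ell(K^j\theta).$$
Both $\ell$ and $\ell_1$ have elasticity in $[-\rho,\rho]$, and hence so does $h_q$. The curvature is therefore at most $\rho$.

Fix $\rho$ and let $K\to\infty$. From $\ell\le\rho M^{-\rho}$ we obtain
$$e\to0\text{ uniformly on compact subsets of }(0,\infty),\qquad \sup_\theta\frac{e(\theta)}{M(\theta)}\le\rho+o(1).\tag{9}$$
For the second statement, suppose first that $\theta\ge1$. The term $j=-1$ is at most $\rho\theta$, and each other term is at most $\rho K^{1-\rho}$. If $\theta\le1$, the term $j=1$ is at most $\rho/\theta$, the term $j=-1$ is at most $\rho K^{1-\rho}$, and the other two are each at most $\rho K^{-2}/\theta$.

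*The rule $q=0$.* Here $Nh(1)=\rho^2+e(1)\to\rho^2$. We claim that, for large $K$,
$$h(1)/M(\theta)\le h(\theta)\le h(1)M(\theta)\qquad\text{for all }\theta>0.\tag{10}$$
Choose $M_0>1$ with $\rho^2/M_0+\rho<\rho^2$. On $[1/M_0,M_0]$, the elasticity of $\ell_1$ is $(1-\theta)/(1+\theta)$, which stays in a compact subset of $(-1,1)$. On the same interval, $e$ and $\theta e'$ tend to zero uniformly, because $|\theta e'|\le\rho e$. So the elasticity of $h$ eventually lies in $[-1,1]$ there, which gives (10) on this interval.

For $M(\theta)>M_0$ and large $K$, (9) gives
$$\frac{Nh(\theta)}{M(\theta)}\le\frac{\rho^2}{M_0}+\rho+o(1)\le Nh(1),\qquad M(\theta)\,Nh(\theta)\ge\frac{4M_0^2}{(1+M_0)^2}\,\rho^2\ge Nh(1).$$
This proves (10).

If player 2 chooses $h(1)$, player 1's marginal payoff at effort $\theta h(1)$ is $h(\theta)/(\theta h(1))-1$. By (10), it is nonnegative for $\theta<1$ and nonpositive for $\theta>1$. The same reasoning applies to player 2. Both players choosing $h(1)$ is thus an equilibrium, and
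$$Nu(0)\to\rho^2.\tag{11}$$

*The rule $q=1$.* Since $\ell_1(K^4\theta)\le K^{-4}/\theta$, both statements in (9) hold with $Nh$ in place of $e$. By (5), $Nu\le9$ for large $K$. Put
$$d=\rho-1,\qquad\omega=\frac{\ell(d)}{d\,\psi(\rho)},\qquad Z_i=NY_i.$$

At $\theta=dK$, the term $j=-1$ gives $Nh(\theta)/(\theta\psi(\rho))\ge\omega$. If $\theta\le\tau$, the second case of Lemma 5 would give $Nu\ge\omega\theta^2$, which is impossible for large $K$. So the first case applies, with $\omega\le Ns\le Nu\le9$. The same argument at $\theta=1/(dK)$, using the term $j=1$ and $\ell(1/d)=\ell(d)$, applies to player 1. Therefore
$$\mathbb E\min\{Z_i,18\}\ge\omega,\qquad i=1,2.$$

Apply (4) to $Nh$, $Z_1$, and $Z_2$ with a fixed cutoff $L>1$. Markov's inequality gives
$$m_i\ge\omega-18\Pr(Z_i>L)\ge\omega-162/L.$$
By (3), each event $Z_i\le1/L$ contributes at most $1/L$ to $I_{ll}$. Hence
$$I_{ll}\le\frac2L+\max_{L^{-2}\le\theta\le L^2}Nh(\theta)=\frac2L+o(1).$$
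Letting first $K$ and then $L$ tend to infinity in (4) gives $\liminf_KNu(1)\ge2\omega$.

With (11), we conclude that $\liminf_KR(1)/R(0)\ge2\omega/\rho^2$. Finally,
$$\omega=\frac{\rho\,d^{\,d}}{(1+d^\rho)^2\,\psi(\rho)}\to1\qquad\text{as }\rho\downarrow1.\qquad∎$$

**Proof of Theorem 2.** If $r\le1$, then (2) implies (10). As shown above, this gives $u(q)=h_q(1)=\beta z_q'(\beta)$, which is nonincreasing in $q$ because $p_0'(\beta)\le0$. So $\Lambda(r)=1$.

If $r>1$, Lemma 4 with $\rho\downarrow1$ gives $\Lambda(r)\ge2$, and Theorem 1 gives $\Lambda(r)\le8$.

For the limit, we show that $\sigma(q)\le\sigma(0)$. If $\theta\ge1/\beta$, Assumption 2 gives $h_1(\theta)\le h_0(\theta)\le\sigma(0)M(\theta)$. If $\theta<1/\beta$, then
$$h_1(\theta)=h_0\big(1/(\beta^2\theta)\big)\le\sigma(0)M(\beta^2\theta)\le\sigma(0)/\theta=\sigma(0)M(\theta).$$
Since $h_q=(1-q)h_0+qh_1$, the claim follows. For any $\varepsilon\in(0,1)$, Lemma 3 now gives $\Lambda(r)\le(2+\varepsilon)/(1-\varepsilon)$ for all $r$ close enough to 1. ∎

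## Appendix C. Proofs for Section 4 (Difference-form contest success functions)

Multiplying both values by $\lambda^2$ and replacing $p(\theta)$ by $p(\theta/\lambda)$ multiplies equilibrium efforts by $\lambda$. It leaves $\beta$, $\widehat R$, and the assumptions unchanged. We may therefore choose $V_1$ freely.

In this appendix, let $F_q(\theta)=V_1(z_q(\theta)-z_q(0))$. The contest has the same equilibria as the zero-sum game in which player 1 maximizes and player 2 minimizes
$$U_q(x_1,x_2)=F_q(x_1-x_2)-\frac{x_1^2}2+\frac{\beta x_2^2}2.$$
Assumption 2 gives $p_0(\theta)\le p_0(0)$, and symmetry gives $F_q(-\theta)=-F_{1-q}(\theta)$. Hence, for all real $\theta$,
$$F_q(\theta)\le F_0(\theta)\qquad\text{and}\qquad F_q(-\theta)\ge-F_0(\theta).\tag{12}$$

**Proof of Theorem 3.** Take $V_1=1$, so that $\widehat R(q)=(1+1/\beta)u(q)$. Let $(Y_1,Y_2)$ be an equilibrium under the rule $0$, and let $(X_1,X_2)$ be one under the rule $q$. Write $u_0=\mathbb EY_1=\beta\,\mathbb EY_2$ and $u=\mathbb EX_1$. Efforts are at most $\sqrt2$. The constants $C_1,C_2,\dots$ below depend only on $\beta$.

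*Step 1: a deterrence inequality.* Let $a_i$ be the smallest support point of $Y_i$, which is a best response, and let $\tau=a_1-a_2$. For $y\ge a_1$,
$$F_0(a_1-Y_2)\le\min\{F_0(\tau),F_0(y-Y_2)\}.$$
Since player 1 does not gain by moving from $a_1$ to $y$,
$$\mathbb E\big(F_0(y-Y_2)-F_0(\tau)\big)^+\le y^2/2.$$
For $y<a_1$ the left side is zero, so this holds for all real $y$. The same reasoning for player 2 gives
$$\mathbb E\big(F_0(\tau)-F_0(Y_1-y)\big)^+\le\beta y^2/2.$$
Take $y=2u_0$ in the last inequality. With probability at least $1/2$ we have $Y_1\le2u_0$, and then $F_0(Y_1-y)\le0$. So $F_0(\tau)\le4\beta u_0^2$, and
$$\mathbb E\big(F_0(y-Y_2)\big)^+\le y^2/2+4\beta u_0^2\qquad\text{for all real }y.\tag{13}$$

*Step 2: a pointwise bound.* Let $\gamma=(1+\beta)/2$, so that $1<\gamma<\beta$. Choose the real number $n>1$ with $(n+1)/(n-1)=\gamma$. For $\theta\ge0$, apply (13) at $y=\theta+nu_0$. Since $\Pr(Y_2\le nu_0)\ge1-1/n$,
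$$(1-1/n)F_0(\theta)\le(\theta+nu_0)^2/2+4\beta u_0^2.$$
Using $(\theta+nu_0)^2\le(1+1/n)\theta^2+(1+n)n^2u_0^2$, we obtain
$$F_0(\theta)\le\gamma\theta^2/2+C_1u_0^2\qquad\text{for all }\theta\ge0.\tag{14}$$

*Step 3: the weaker player's cost.* Any support point $y$ of $Y_2$ is at least as good for her as zero. By (12) and (14),
$$\frac{\beta y^2}2\le\mathbb EF_0(Y_1)-\mathbb EF_0(Y_1-y)\le\mathbb EF_0(Y_1)+F_0(y)\le\frac\gamma2\,\mathbb EY_1^2+\frac{\gamma y^2}2+2C_1u_0^2.$$
Both $\mathbb EY_1^2$ and $u_0^2$ are at most $\sqrt2\,u_0$. Since $\gamma<\beta$, it follows that $y\le C_2u_0^{1/2}$. Hence
$$\beta\,\mathbb EY_2^2\le C_2u_0^{3/2}.\tag{15}$$

*Step 4: comparison of the two rules.* Let $v$ be the value of the game $U_q$. Player 1 can choose zero, so (12) and (14) give
$$v\ge\inf_{y\ge0}\big(-F_0(y)+\beta y^2/2\big)\ge-C_1u_0^2.$$
Player 2 can play $Y_2+t$ against $X_1$, for any real $t$. By (12), and by (13) at $y=X_1-t$,
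$$\begin{aligned}
v&\le\mathbb EF_0(X_1-t-Y_2)-\tfrac12\mathbb EX_1^2+\tfrac\beta2\,\mathbb E(Y_2+t)^2\\
&\le-t(u-u_0)+\tfrac{1+\beta}2\,t^2+4\beta u_0^2+\tfrac\beta2\,\mathbb EY_2^2.
\end{aligned}$$
Choose $t=(u-u_0)/(1+\beta)$. Combining the two bounds on $v$ with (15) and $u_0\le\sqrt2$ gives $(u-u_0)^2\le C_3u_0^{3/2}$. Therefore $u\le C_4u_0^{3/4}$, which is the theorem. ∎

For Theorem 4 we solve a piecewise quadratic contest exactly and then smooth it. The next lemma controls the effect of smoothing.

**Lemma 6.** *Consider two difference-form contests with $V_1=1$ and the same $\beta$. If their winning probabilities under the rule $q$ satisfy $|z_q-\tilde z_q|\le\varepsilon$ everywhere, then $(u(q)-\tilde u(q))^2\le2(1+\beta)\varepsilon$.*

*Proof.* Let $W(x_1,x_2)=z_q(x_1-x_2)-x_1^2/2+\beta x_2^2/2$, with value $v$ and equilibrium $(X_1,X_2)$. Use tildes for the second contest. For every real $t$,
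$$v\le\mathbb EW(X_1,\tilde X_2+t)\qquad\text{and}\qquad\tilde v\ge\mathbb E\tilde W(X_1-t,\tilde X_2).$$
The difference of efforts is the same in both expressions. Subtracting gives
$$v-\tilde v\le\varepsilon-t(u-\tilde u)+\tfrac{1+\beta}2\,t^2.$$
Minimizing over $t$ yields $v-\tilde v\le\varepsilon-(u-\tilde u)^2/(2(1+\beta))$. Add the same inequality with the two contests exchanged. ∎

**Proof of Theorem 4.** Take $V_1=4$. All claims below are for $\delta$ small enough, given $\beta$.

*The contest.* Let
$$\eta=\tfrac12\delta^{3/2},\qquad\bar G=\tfrac12(1+\eta),\qquad\bar J=2+\delta-\bar G,$$
so that $3/2<\bar J<2$. Define
$$G(\theta)=\left(\bar G-\frac{((1-\theta)^+)^2}{2\eta}\right)^+\ \ (\theta\ge0),\qquad J(\theta)=\left(\bar J-\frac{((2-\theta)^+)^2}{\delta^2}\right)^+\ \ (\theta\in\mathbb R),$$
and extend $G$ as an odd function. Both functions are continuous and nondecreasing. The function $G$ vanishes on $[-1/2,1/2]$, and $J$ vanishes on $(-\infty,2-2\delta]$. Set
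$$p(\theta)=\frac12-\frac{\bar J}8+\frac{G(\theta)+J(\theta)}4.$$
Then $0<p<1$ and $p_0(\theta)=(\bar J-J(|\theta|))/4$, so Assumptions 1 and 2 hold. Also,
$$F_q(\theta)=G(\theta)+(1-q)J(\theta)-qJ(-\theta).$$

We first compare $F_0(x)$ with $x^2/2$ for $x\ge0$. If $x=1-d$ with $d\ge0$ and $G(x)>0$, then
$$G(x)-x^2/2\le\eta/2+d-d^2/(2\eta).$$
This is at most $\eta$, and it is negative for $d\ge3\eta$. For $x\ge1$, the difference $G(x)-x^2/2$ is at most $\eta/2$, and it is negative once $x\ge1+\eta$. If $x=2-d$ with $d\ge0$ and $J(x)>0$, then
$$F_0(x)-x^2/2\le\delta+2d-d^2/\delta^2.$$
This is at most $\delta+\delta^2$, and it is negative for $d\ge\delta/10$. For $x\ge2$, the difference is at most $\delta$. In summary, for $x\ge0$,
$$F_0(x)\le x^2/2+2\delta,\tag{16}$$
$$F_0(x)\le x^2/2\quad\text{unless }x\in(1-3\eta,1+\eta)\text{ or }x>2-\delta/10.\tag{17}$$

Player 2 chooses $y$ to minimize her loss $\mathbb EF_q(X_1-y)+\beta y^2/2$. By (12) and (16), any $y\ge1/2$ gives a loss of at least $(\beta-1)/8-2\delta$. In both profiles below her loss tends to zero with $\delta$. We therefore need only check her deviations to $y\in[0,1/2]$, where $F_q(-y)=0$.

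*Equilibrium for $q\in[1/2,1]$.* Player 1 chooses $1$ with probability $\beta\eta$ and $0$ otherwise. Player 2 chooses $\eta$.

Player 2's loss at $y\in[0,1/2]$ is
$$\beta\eta\,G(1-y)+\beta y^2/2\ge\beta\eta\,\bar G,$$
with equality at $y=\eta$.

Player 1's payoff $F_q(x-\eta)-x^2/2$ is zero at $x=0$ and at $x=1$. There are three cases for other efforts.

- If $J(x-\eta)>0$, the payoff is at most $\bar G+\bar J/2-(2-2\delta)^2/2<0$.
- If $J(x-\eta)=G(x-\eta)=0$, the payoff is $-x^2/2\le0$.
- Otherwise the payoff equals $\bar G-((1+\eta-x)^+)^2/(2\eta)-x^2/2$. This expression is concave on $\mathbb R$, and its value and derivative both vanish at $x=1$. It is therefore nonpositive.

The profile is an equilibrium, and $R(q)=(1+\beta)\eta$.

*Equilibrium for $q=0$.* Player 1 chooses $2$ with probability $\beta\delta^2/2$ and $0$ otherwise. Player 2 chooses $\delta$ with probability $\delta$ and $0$ otherwise.

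Player 2's loss at $y\in[0,1/2]$ is
$$\frac{\beta\delta^2}2\big(\bar G+J(2-y)\big)+\frac{\beta y^2}2\ge\frac{\beta\delta^2}2(\bar G+\bar J).$$
Equality holds at $y=0$ and, because $\bar J>1$, at $y=\delta$.

Player 1's payoff is
$$\pi(x)=(1-\delta)F_0(x)+\delta F_0(x-\delta)-x^2/2\le F_0(x)-x^2/2,$$
and $\pi(0)=0$. By (17), only two ranges of $x$ remain to be checked.

If $x>2-\delta/10$, then $((2+\delta-x)^+)^2/\delta^2\le1.21<\bar J$, and so
$$\pi(x)=2+\delta-\frac{(1-\delta)((2-x)^+)^2+\delta((2+\delta-x)^+)^2}{\delta^2}-\frac{x^2}2.$$
This expression is concave, and its value and derivative both vanish at $x=2$. Thus $\pi(x)\le0=\pi(2)$ on this range.

If $x\in(1-3\eta,1+\eta)$, then $G(x-\delta)>0$, because $(\delta+3\eta)^2/(2\eta)\to0$. Hence $G(x)-G(x-\delta)\ge(\delta-\eta)^2/(2\eta)$. Using $G(x)-x^2/2\le\eta$ and $\eta^2=\delta^3/4$,
$$\pi(x)\le\eta-\frac{\delta(\delta-\eta)^2}{2\eta}=\eta\left(1-2\Big(1-\frac\eta\delta\Big)^2\right)<0.$$
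The profile is an equilibrium, and $R(0)=(1+\beta)\delta^2$.

By Lemma 1, all equilibria give these expected efforts. Since $\widehat R=R/2$, the two formulas in the theorem hold with equality for this contest.

*Smoothing.* Convolve $p$ with a centered normal density. This replaces $p_0$ and every $z_q$ by their convolutions with the same density. The new functions are infinitely differentiable. They satisfy $z_q'>0$, because the original $z_q$ are nondecreasing and nonconstant.

The original $p_0$ is a mixture of indicators of intervals centered at zero. The convolution of each such indicator with a centered normal density decreases in $|\theta|$, so Assumption 2 is preserved.

Since $p$ is uniformly continuous, a small enough variance changes every $z_q$ by at most $\delta^5$. By Lemma 6, applied after rescaling to $V_1=1$, this changes $\widehat R(q)$ by $O(\delta^{5/2})$, uniformly in $q$. The asymptotic formulas follow. They imply that $\widehat R(0)/\widehat R(1/2)^a\to0$ for every $a<4/3$. ∎

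## Appendix D. Proofs for Section 5 (Discussion)

**Proof of Theorem 5.** Let $k=1/f'$, which is nondecreasing. Write $g_1=f(x_1)+q$, $g_2=f(x_2)+1-q$, and $\Sigma=g_1+g_2$. The equilibrium conditions are
$$V_i\,g_{3-i}/\Sigma^2\le k(x_i),\qquad\text{with equality if }x_i>0.\tag{18}$$
Unprimed variables refer to the rule $0$, and primed variables to the rule $q$. Let $i$ be a player with the higher effort under $q$, and let $j$ be the other player. Suppose, for a contradiction, that $x_i'>x_1$.

*Case 1: $x_j'>x_2$.* Both primed efforts are positive, and $\Sigma'>\Sigma$. Dividing (18) by the values and summing gives
$$\frac1{\Sigma'}=\frac{k(x_1')}{V_1}+\frac{k(x_2')}{V_2}\ge\frac{k(x_1)}{V_1}+\frac{k(x_2)}{V_2}\ge\frac1\Sigma.$$
If $i=1$, the middle inequality holds term by term. If $i=2$, it holds because $k(x_2')$ is at least the larger of $k(x_1)$ and $k(x_2)$, $k(x_1')$ is at least the smaller, and $1/V_2\ge1/V_1$. This contradicts $\Sigma'>\Sigma$.

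*Case 2: $x_j'\le x_2$.* Then $g_j'\le g_2$ and $g_i'>g_1$. By (18),
$$V_i\,g_j'/\Sigma'^2=k(x_i')\ge k(x_1)\ge V_1\,g_2/\Sigma^2,$$
so $\Sigma'\le\Sigma$. Since $f(x_i')>f(x_1)$, this forces $x_j'<x_2$, and hence $x_2>0$. Using (18) again,
$$V_2\,g_1/\Sigma^2=k(x_2)\ge k(x_j')\ge V_j\,g_i'/\Sigma'^2>V_2\,g_1/\Sigma^2,$$
a contradiction.

Thus neither effort under $q$ exceeds $x_1(0)$, and $R(q)\le2R(0)$.

For tightness, fix $\zeta>0$. Choose a smooth, strictly increasing, concave $\varphi$ with $\varphi(0)=0$, $\varphi'=4/V_2$ on $[0,1]$, and $\varphi'<1/V_1$ on $[1+\zeta,\infty)$. Let $f(x)=\varepsilon\varphi(x/\varepsilon)$. Then $k=V_2/4$ on $[0,\varepsilon]$, and $k>V_1$ on $[(1+\zeta)\varepsilon,\infty)$.

The left side of (18) is at most $V_1$, so all equilibrium efforts are at most $(1+\zeta)\varepsilon$. Hence $f(x_i)\to0$ and $\Sigma\to1$ as $\varepsilon\to0$.

Under $q=1/2$, the left side of (18) tends to $V_i/2>V_2/4$. Both efforts therefore exceed $\varepsilon$ when $\varepsilon$ is small. Under $q=0$, the left side tends to $V_1$ for player 1 and to $0$ for player 2, so $x_1>0$ and $x_2=0$. It follows that
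$$\frac{R(1/2)}{R(0)}\ge\frac{2}{1+\zeta}$$
for small $\varepsilon$. Since $\zeta$ is arbitrary, the factor 2 cannot be reduced. ∎
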